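# Learning When Times Have Changed: Precedents and the Selection of Predictable Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Players predict the outcome of a recurrent game by its average in the current era. They learn where eras begin by second-order induction, minimizing leave-one-out squared error plus a cost per break. We ask which equilibrium this process selects in the long run. Consider a binary coordination game whose two equilibria typically produce opposite outcomes. When the cost is large, the equilibrium with the more predictable outcome is played almost all the time, whatever the payoffs and however small its basin of attraction. With equal and vanishing noise, and a large non-integer cost, each equilibrium is played half of the time. In neither case does risk dominance matter. A sufficient condition that involves only the equilibrium outcome distributions extends the selection result to coordination games with a one-dimensional outcome, and to weakly acyclic games with enough inertia. If the cost grows logarithmically at a suitable rate, the selected equilibrium is almost surely played forever from some date on.

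## 1 Introduction

### 1.1 A Motivating Example

In each period a new group of citizens decides whether to join a revolt. If nobody joins, the regime still falls with probability 5%. If everybody joins, it still survives with probability 6%. Joining is optimal once the chance of success reaches 10%, so the revolt is risk dominant by a wide margin.

Suppose that citizens estimate this chance by the frequency of success in the last $N$ periods, with $N$ large. To end a quiet spell, that frequency need only drift from 5% to 10%. To end a spell of revolts it must drift from 94% to 10%. Revolts therefore prevail in the long run.

Argenziano and Gilboa (2018a) point out that the relevant part of history is not given in advance. People ask whether Glasnost, a new dean, or a new currency has made older cases irrelevant, and they answer by checking which notion of similarity fits the data best. This is *second-order induction*.

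Suppose that our citizens reason in this way, and that they demand strong evidence before declaring a new era. We show that the conclusion is reversed: they almost never revolt. The quiet equilibrium is selected because 5% is less than 6%. The threshold of 10% could be replaced by any number strictly between 5% and 94%.

### 1.2 Precedents and Equilibrium Selection

Suppose that success has long occurred with frequency $u<1/2$, and that a break is accepted when it reduces squared error by $\lambda$. A recent stretch of $\ell$ periods with frequency $r$ becomes a new era when $\ell(r-u)^2$ reaches about $\lambda$. Until then it is pooled with a long past, and beliefs hardly move. At that point they jump to $r$. The probability of such a precedent is roughly

$$\exp\left(-\lambda\,\frac{KL(r\|u)}{(r-u)^2}\right),$$

where $KL$ is relative entropy. The ratio is minimized at $r=1-u$. The most likely precedent therefore reverses the odds of success. It jumps over the boundary between the basins of attraction, and its probability depends only on how predictable the old equilibrium was.

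This calculation is only a guide. Players may redraw all past eras in every period, their beliefs may jump to any old candidate, and the data respond to the beliefs. Our proofs rest on estimates that hold after every history.

Theorems 1 and 2 treat the revolution game, with fixed and with vanishing noise. Theorem 3 gives a sufficient condition for selection in two broad classes of games. Theorem 4 shows that a logarithmically growing cost can make the selection permanent.

### 1.3 Related Literature

The belief model and the notion of a statistical game come from Argenziano and Gilboa (2018a, 2023). The cost of a variable comes from Argenziano and Gilboa (2018b). They show how a given precedent determines the next play of a game. We let the process generate its own precedents, and ask where it leads.

Risk dominance is selected by rare mutations (Kandori, Mailath, and Rob, 1993, Young, 1993) and by global games (Carlsson and van Damme, 1993). Steiner and Stewart (2008) obtain a related selection from learning with a fixed similarity function. Bergin and Lipman (1996) show that mutation rates of different orders of magnitude can select any strict equilibrium. In Theorem 1 an arbitrarily small difference between two fixed error rates overrides all payoff differences, and in Theorem 2 risk dominance fails even with identical rates.

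The closest learning models involve testing and replacing hypotheses (Foster and Young, 2003, Yang and Wu, 2025). In particular, Cho and Kasa (2015) use large deviations to identify the macroeconomic model that survives specification tests longest. We share the idea that durability is governed by the rate of false alarms. Here, however, a single minimization determines both when a belief is abandoned and what replaces it. Spiegler and Waizmann (2026) study a static equilibrium notion based on cross-validation.

Several tools are borrowed. Penalized segmentation is standard in statistics (Yao, 1988). The minimization above goes back to Hoeffding (1963); see also Kearns and Saul (1998). Our comparison of exit and entry rates has the form of Ellison's (2000) radius–coradius argument, and logarithmic schedules are familiar from simulated annealing (Hajek, 1988).

Section 2 describes beliefs. Section 3 studies the revolution game and Section 4 general games. Section 5 discusses the scope of the results. All proofs are in the Appendix.

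## 2 Second-Order Induction over Eras

Outcomes $y_1,y_2,\dots$ lie in a compact set $Y\subset\mathbb R^d$, scaled to have diameter 1. The leading case is $Y=\{0,1\}$.

For every date $j$ there is a variable $x^j_t=\mathbf 1_{\{t>j\}}$, which plays the role of "post-Glasnost". After period $t$, a set $J\subset\{1,\dots,t-1\}$ of variables is deemed relevant, and two cases are similar if they agree on $J$. Thus $J$ cuts history into intervals, which we call *eras*.

Each past outcome is predicted by the average of the other outcomes in its era. If there are none, it is predicted by a fixed point of $\operatorname{conv}Y$, which is $1/2$ in the binary case. Let $SSE(J)$ be the resulting sum of squared errors. Players choose $J$ to minimize

$$SSE(J)+\lambda|J|,\tag{1}$$

breaking ties by any common rule. Their *belief* $p_t$ about $y_{t+1}$ is the average outcome in the last era. The minimization is carried out afresh in every period.

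The cost $\lambda$ is constant, except in Section 4.3. All results hold from any initial history.

## 3 The Revolution Game

### 3.1 Two Benchmarks

Let $y_t=1$ denote success. A citizen who joins gets $1-\theta$ if the revolt succeeds, and one who abstains gets $\theta$ if it fails. All other payoffs are zero. Each citizen is negligible.

In period $t+1$ everybody joins (profile 1) if $p_t\ge\theta$, and nobody joins (profile 0) otherwise. Success has probability $\varepsilon_0$ under profile 0 and $1-\varepsilon_1$ under profile 1, where

$$0<\varepsilon_0,\varepsilon_1<1/2,\qquad \varepsilon_0<\theta<1-\varepsilon_1 .$$

Both profiles are strict equilibria. Argenziano and Gilboa (2018a) consider $\theta=1/2$ and $\varepsilon_0=\varepsilon_1$.

Let $N_n(e)$ be the number of periods up to $n$ in which profile $e$ is played. By the *long-run odds of revolt* we mean the limit points of $N_n(1)/N_n(0)$. Statements about them hold almost surely.

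We start with a similarity function that is fixed in advance.

**Proposition 1.** *Suppose that $p_t$ is instead the average of the last $N$ outcomes. If $KL(\theta\|\varepsilon_0)<KL(\theta\|1-\varepsilon_1)$, the long-run odds of revolt tend to infinity as $N\to\infty$. Under the reverse strict inequality they tend to zero.*

For $\varepsilon_0=\varepsilon_1$ this is selection by risk dominance. Next, suppose that similarity is learned and variables are free.

**Observation 1.** *If $\lambda=0$, then $p_t=y_t$, and the long-run odds of revolt equal $\varepsilon_0/\varepsilon_1$ for every $\theta$.*

Here payoffs are irrelevant for a simple reason: only the last case counts. One might expect risk dominance to return when $\lambda$ is large, since beliefs then rest on many cases. It does not.

### 3.2 Selection by Predictability

For $i=0,1$ let

$$\kappa_i=\frac{1}{1-2\varepsilon_i}\log\frac{1-\varepsilon_i}{\varepsilon_i}.$$

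This index is strictly decreasing in $\varepsilon_i$.

**Theorem 1.** *Let $\varepsilon_0<\varepsilon_1$.*

*(i) There is $\Delta>0$, depending only on $\varepsilon_0$ and $\varepsilon_1$, with the following property. For every $\theta\in(\varepsilon_0,1-\varepsilon_1)$ and all sufficiently large $\lambda$, the long-run odds of revolt are at most $\exp(-\Delta\lambda)$.*

*(ii) If $\varepsilon_1<\theta<1-2\varepsilon_1+\varepsilon_0$, these odds equal $\exp\big(-\lambda[\kappa_0-\kappa_1+o(1)]\big)$ as $\lambda\to\infty$.*

The case $\varepsilon_1<\varepsilon_0$ is symmetric. Notice that $\theta$ may be arbitrarily close to $\varepsilon_0$, so that a tiny change in beliefs would upset the selected equilibrium.

We can also take the limit that is customary in evolutionary models, holding the learning rule fixed and letting the noise vanish. This gives the odds exactly.

**Theorem 2.** *Fix $\theta\in(0,1)$ and a non-integer $\lambda\ge 50/\min(\theta,1-\theta)^2$. Let $\varepsilon_0,\varepsilon_1\to0$ with $\varepsilon_0/\varepsilon_1\to a\in(0,\infty)$. Then the long-run odds of revolt tend to $a^{\lceil\lambda\rceil}$. In particular, with equal noise the long-run frequency of each equilibrium tends to $1/2$.*

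Thus, in this limit, risk dominance does not even break ties.

## 4 General Statistical Games

### 4.1 Durability and Precedents

There are finitely many roles, each with finitely many actions, and new players fill them in every period. Let $E$ be the set of action profiles. Profile $e$ generates an outcome with law $\nu_e$ and mean $u_e$, independently of the past. The laws $\nu_e$ have support $Y$ and bounded densities with respect to one another.

A player's payoff depends on her action and is affine in $y$. She takes the distribution of $y$ as given. Any finite normal-form game with independent trembles fits this description, with $y$ a multiple of the indicator vector of the realized profile.

In period $t+1$ each player, independently, *revises* with probability $\iota\in(0,1]$ and chooses a best response to $p_t$. Otherwise she copies her predecessor.

A profile $e$ is a *strict equilibrium* if each of its actions is the unique best response to $u_e$. Let $\rho_e>0$ be the largest radius such that this remains true for all beliefs $p$ with $|p-u_e|<\rho_e$. Define

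$$I_e(r)=\sup_{\alpha\in\mathbb R^d}\Big[\alpha\cdot r-\log\int \exp(\alpha\cdot y)\,d\nu_e\Big],\qquad \kappa(e)=\inf_{r\ne u_e}\frac{I_e(r)}{|r-u_e|^2}.$$

We call $\kappa(e)$ the *predictability* of $e$. Hoeffding's inequality gives $\kappa(e)\ge2$. For distinct strict equilibria let

$$\psi(e,e')=\frac{I_e(u_{e'})}{|u_{e'}-u_e|^2},\qquad c(e,e')=\inf_{|r-u_{e'}|<\rho_{e'}}\frac{I_e(r)}{|r-u_e|^2},$$

where the last infimum is over the relative interior of $\operatorname{conv}Y$. Clearly,

$$\kappa(e)\le c(e,e')\le\psi(e,e').\tag{2}$$

The two outer terms do not involve payoffs.

A *block* is a set of consecutive periods, and $\bar y_B$ is the average outcome in block $B$. A stretch of outcomes is *$u$-regular* if $|B|\,|\bar y_B-u|^2\le\sqrt\lambda$ for every block $B$ in it. A strict equilibrium $e$ is *established* at date $s$ if it is played at $s$ and the last $W=\lceil\lambda\log\lambda\rceil$ outcomes are $u_e$-regular.

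The next two results hold in every statistical game, for every $\iota$ and $\delta>0$, once $\lambda$ is large. The first says that an equilibrium is durable however small its basin.

**Proposition 2.** *If $e$ is established at $s$, then for each $t\ge s$ the probability that it is first abandoned in period $t+1$ is at most $\exp(-[\kappa(e)-\delta]\lambda)$.*

The second says that an equilibrium can be replaced however large its basin.

**Proposition 3.** *If $e$ is established, any other strict equilibrium $e'$ is established within $2W$ periods with probability at least $\exp(-[c(e,e')+\delta]\lambda)$.*

### 4.2 Long-Run Selection

To turn these bounds into a selection theorem we must know that play finds some equilibrium. We consider two classes of games.

A game is an *ordered coordination game* if $d=1$, $\iota=1$, and the following holds. Finitely many thresholds divide the line into intervals $\Theta_i=[\theta_{i-1},\theta_i)$, the first and last of which are unbounded. On $\Theta_i$ the players choose a profile $e_i$, whose actions are unique best responses in the interior. The means $u_i=u_{e_i}$ are strictly increasing in $i$, and none of them equals a threshold. The revolution game is an example.

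A game is *weakly acyclic* if from every profile some path leads to a strict equilibrium, where at each step one player switches to her unique best response to the current mean outcome.

Let $\bar c(e)$ be the maximum of $c(e',e)$ over strict equilibria $e'\neq e$, or zero if there are none.

**Definition 1.** A strict equilibrium $e^*$ is *predictability dominant* if $\psi(e,e^*)<\kappa(e^*)$ for every other strict equilibrium $e$.

This condition refers only to the outcome distributions at the strict equilibria. By (2), only the most predictable equilibrium can satisfy it.

**Theorem 3.** *Fix $\delta>0$. Let the game be an ordered coordination game, or a weakly acyclic game with $\iota$ sufficiently small given the game and $\delta$. For every strict equilibrium $e$ and all large $\lambda$, almost surely*

$$\limsup_{n\to\infty}\frac{n-N_n(e)}{N_n(e)}\le\exp\big(-\lambda[\kappa(e)-\bar c(e)-\delta]\big).$$

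*In particular, in these games the long-run frequency of a predictability dominant equilibrium tends to 1 as $\lambda\to\infty$.*

The bound on $\iota$ does not depend on $\lambda$. Under two standard forms of noise, the dominant equilibrium is simply the least noisy one, however many equilibria there are.

**Corollary 1.** *Let there be $q\ge2$ outcomes, coded as the vertices of a regular simplex. Suppose that each strict equilibrium $e$ has its own typical outcome, which fails with probability $\varepsilon_e<1/q$, the other outcomes being equally likely. If one strict equilibrium has a smaller $\varepsilon_e$ than all the others, it is predictability dominant.*

**Corollary 2.** *Let the outcome, before scaling, be $\mu_e+\sigma_eZ$ censored coordinatewise at $\pm R$, where $Z$ is standard normal, $\sigma_e>0$, and the $\mu_e$ are distinct. Let $R$ be sufficiently large, given only $(\mu_e,\sigma_e)_{e\in E}$. If one strict equilibrium has a smaller $\sigma_e$ than all the others, it is predictability dominant.*

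### 4.3 Permanent Selection

Now let the cost at date $t$ be $\lambda_t=\gamma\lceil\log t\rceil$, the order of growth used in Schwarz's criterion. The noise does not vanish.

**Theorem 4.** *(i) Let $e^*$ be predictability dominant and let $1/\kappa(e^*)<\gamma<1/\bar c(e^*)$. In an ordered coordination game, or in a weakly acyclic game with $\iota$ sufficiently small, almost surely $e^*$ is played in all but finitely many periods.*

*(ii) In the revolution game of Theorem 1(ii), this range is $(1/\kappa_0,1/\kappa_1)$, and both endpoints are sharp. If $0<\gamma<1/\kappa_0$, almost surely both equilibria recur forever. If $\gamma>1/\kappa_1$, each becomes permanent with positive probability.*

By (2), the range in (i) contains a nonempty interval that depends only on the equilibrium outcome distributions.

## 5 Discussion

### 5.1 Where Payoffs Matter

Payoffs determine which profiles are strict equilibria. They also affect how large $\lambda$ must be and, in weakly acyclic games, how much inertia is needed. Beyond that, they can affect the selection of a predictability dominant equilibrium only by affecting the noise. If costly mistakes are rarer than cheap ones, payoffs return through this channel.

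In the revolution game with a large $\lambda$, a regime that raises the punishment for joining does not change the long-run outcome, as long as revolt remains an equilibrium. A regime that makes quiet periods more uneventful may change it completely.

### 5.2 Limitations

A predictability dominant equilibrium need not exist. For example, there is none when the two equilibria have success probabilities 0.1 and 0.15. We do not characterize selection in all such cases, nor in the revolution game with equal, non-vanishing noise.

The proofs use squared error and the availability of a break at every date. Our cost also lies between the two considered by Argenziano and Gilboa, which correspond to $\lambda=0$ (2018a) and to $\lambda$ proportional to $t$ (2018b). Theorem 4(ii) shows that this choice matters. Finally, as in other theories of long-run selection, the waiting times are exponential.

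## 6 Appendix: Proofs

Histories have length at least $\lambda\ge10$. Unless stated otherwise, asymptotic notation refers to $\lambda\to\infty$ and is uniform over histories. Put $h=\lceil\lambda^{9/10}\rceil$.

### 6.1 Optimal Eras

Let $V(B)=\sum_{i\in B}|y_i-\bar y_B|^2$. For adjacent blocks,

$$V(A\cup B)=V(A)+V(B)+\frac{|A||B|}{|A|+|B|}\,|\bar y_A-\bar y_B|^2.\tag{3}$$

Write the leave-one-out error of an era as $C(B)=V(B)+R(B)$. For $\ell=|B|\ge2$ we have $C(B)=(\frac{\ell}{\ell-1})^2V(B)$. Hence $R(B)=v\,\varphi(\ell)$, where

$$v=V(B)/\ell\le\tfrac12,\qquad \varphi(\ell)=2+\frac3{\ell-1}+\frac1{(\ell-1)^2}\le6.$$

Adding $g$ periods changes $v$ by at most $g/(\ell+g)$, and $\varphi$ by at most $7.5g/(\ell+g)$. For a singleton, $R\le1$. Therefore

$$0\le R\le3,\qquad |R(A\cup B)-R(A)|\le\frac{10|B|}{|A|+|B|}\ \text{ if }|A|\ge2.\tag{4}$$

Merging adjacent optimal eras $A,B$ cannot lower (1). By (3) and (4),

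$$\min(|A|,|B|)\,|\bar y_A-\bar y_B|^2\ge\lambda-3.\tag{M}$$

In particular, every era has length at least $\lambda-3$. Splitting a final block $B$ off an era $A$ cannot lower (1) either, so

$$|B|\,|\bar y_B-\bar y_A|^2\le\lambda+6.\tag{S}$$

**Lemma 1.** *Let $B=(s,t]$ have length $g\le\lambda/2$. Let the last eras at dates $s$ and $t$ have lengths $\ell$ and $\ell'+g$. Put $D=|p_s-\bar y_B|$ and $D'=|p_t-\bar y_B|$. If $gD'^2>10$, then*

$$D^2-D'^2\ge\frac{gD'^2-10}{\min(\ell,\ell')+g}.$$

*Consequently, $D'\le\max(D,\sqrt{10/g})$ in all cases.*

**Proof:** Call the two last eras $A$ and $A'\cup B$. By (M), $\ell,\ell'\ge2$. Compare the optimum at $s$ with the truncation of the optimum at $t$. Compare the optimum at $t$ with the optimum at $s$, its last era extended by $B$. Adding the two inequalities gives

$$C(A'\cup B)-C(A')\le C(A\cup B)-C(A).$$

Since $|\bar y_{A'}-\bar y_B|=(1+g/\ell')D'$, (3) and (4) yield, after division by $g$,

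$$\Big(1+\frac g{\ell'}\Big)D'^2-\frac{10}{\ell'}\le\frac{\ell D^2+10}{\ell+g}.$$

This rearranges to

$$\frac{\ell}{\ell+g}(D^2-D'^2)\ge(gD'^2-10)\Big(\frac1{\ell'}+\frac1{\ell+g}\Big),$$

which implies the claim. □

**Lemma 2.** *Let $(s,t]$ be $u$-regular, with $h\le t-s\le W$.*

*(i) $|p_t-u|\le|p_s-u|+o(1)$.*

*(ii) If $d=1$, then for fixed $\eta>0$ and large $\lambda$, $|p_t-u|<\max(|p_s-u|,\eta)$.*

**Proof:** Cut $(s,t]$ into $O(\log\lambda)$ blocks with lengths in $[h,\lambda/2]$. Each has a mean within $\lambda^{-1/5}$ of $u$. By Lemma 1, each increases the distance between the belief and $u$ by at most $3\lambda^{-1/5}$. This proves (i).

For (ii) it suffices to treat one such block $B=(s,t]$. Suppose that $|p_t-u|\ge\max(|p_s-u|,\eta)$. In the notation of Lemma 1, we then have $D'\ge\eta/2$ and $D\le D'+2\lambda^{-1/5}$, while the lemma gives $D>D'$. If $p_s$ and $p_t$ are on the same side of $\bar y_B$, it follows that $|p_s-u|>|p_t-u|$, a contradiction.

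Otherwise $|p_s-p_t|\ge\eta$. Let $\ell_0=\min(\ell,\ell')$. Apply (S) to $A'\subset A$ if $\ell'\le\ell$, and to $A\cup B\subset A'\cup B$ if not. In both cases

$$|p_s-p_t|\le g/\ell_0+\sqrt{(\lambda+6)/\ell_0},$$

so $\ell_0=O(\lambda)$. Lemma 1 now bounds $D^2-D'^2$ below by a positive multiple of $\lambda^{-1/10}$. But $D^2-D'^2\le4\lambda^{-1/5}$, again a contradiction. □

Let $Z_u(B)=|B|\,|\bar y_B-u|^2$. By convexity, $Z_u(A\cup B)\le Z_u(A)+Z_u(B)$ for adjacent blocks.

**Lemma 3.** *For $\delta,\eta\in(0,1)$ there is $K$ such that the following holds for large $\lambda$. If $Z_u(B)\le(1-\delta)\lambda$ for every block $B$ among the last $\lceil K\lambda\rceil$ periods, then $|p_t-u|<\eta$.*

**Proof:** Let $A_0,\dots,A_j$ be the eras that meet this window, in chronological order. Let $m_i$ be the mean of $A_i$, and $b_i$ the number of its periods in the window. By hypothesis,

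$$\sqrt{b_i}\,|m_i-u|\le\sqrt{(1-\delta)\lambda}\quad\text{for } i\ge1.$$

Using (S) for $A_0$, we get $\sqrt{b_i}\,|m_i-u|\le3\sqrt\lambda$ for all $i\geq 0$.

If $j\ge1$, merging $A_1,\dots,A_j$ saves $(j-1)\lambda$ and adds at most $j(1-\delta)\lambda+3$ to the error. Hence $j\le2/\delta$. Next, (M) gives

$$\sqrt{\lambda-3}\le\sqrt{b_{i+1}}\,|m_{i+1}-m_i|\le\sqrt{(1-\delta)\lambda}+3\sqrt{\lambda b_{i+1}/b_i}.$$

So $b_i\le144\,b_{i+1}/\delta^2$ for large $\lambda$.

If $|p_t-u|\ge\eta$, then $b_j\le9\lambda/\eta^2$. The window then has length at most $(j+1)(144/\delta^2)^j\,9\lambda/\eta^2$. This is impossible if $K$ is large enough. □

**Lemma 4.** *Fix $r\ne u$ and $\delta>0$. Suppose that history ends with a $u$-regular block $G$ of length $W$, followed by an $r$-regular block $B$ of length $b=\lceil(1+\delta)\lambda/|r-u|^2\rceil$. Then $p_t=r+o(1)$.*

**Proof:** If the last era lies within $B$, the claim follows from regularity and (M). Otherwise write it as $X\cup B$, with $x=|X|\ge1$. We have

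$$p_t=\frac{xu+br}{x+b}+o(1).$$

For $x\le W$ this follows from regularity. For $x>W$ both sides are $u+o(1)$, by (S) applied to $G\cup B$. Now (S) applied to $B$ gives

$$(1+\delta)\Big(\frac{x}{x+b}\Big)^2\le1+o(1),$$

so $x=O(\lambda)$.

The preceding era $A$ therefore has mean $u+o(1)$. Indeed, either it lies in $G$ and has length at least $\lambda-3$, or (S) applies to its final block $G\setminus X$.

Transfer $X$ from the last era to $A$. By (3) and (4), the error changes by at most

$$x|\bar y_X-\bar y_A|^2-b|\bar y_B-p_t|^2+6.$$

The first term is at most $2\sqrt\lambda+2x|u-\bar y_A|^2=o(\lambda)$. By optimality the change is nonnegative. Hence $p_t=\bar y_B+o(1)=r+o(1)$. □

### 6.2 Transitions

By Hoeffding's inequality, $O(W)$ independent outcomes with mean $u$ are $u$-regular with probability $1-o(1)$.

Lower bounds on probabilities are obtained by *steering*: we prescribe the law of each outcome, and sometimes who revises. Suppose that an event has probability at least $1/2$ under the prescribed process. Suppose also that, on this event, the log-likelihood ratio of the prescribed process to the true one is at most $z$. Then its true probability is at least $\exp(-z)/2$. We call $z$ the *price*. Prescribing $\nu_e$ for one period has price zero if $e$ is being played, and $O(1)$ otherwise.

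**Proof of Proposition 2:** Write $u=u_e$ and $\kappa=\kappa(e)$. Since $I_e(r)\ge\kappa|r-u|^2$, convex duality gives

$$\log\int\exp(\alpha\cdot(y-u))\,d\nu_e\le|\alpha|^2/(4\kappa).$$

Fix a small $\xi>0$. Apply Chernoff's bound along a sufficiently fine finite set of directions. For any block $B$ of independent draws from $\nu_e$, this gives

$$\Pr\big(Z_u(B)>z\big)\le C_\xi\exp(-(1-\xi)\kappa z).\tag{5}$$

Take $K$ from Lemma 3, with parameters $\xi$ and $\eta\le\rho_e$. Until $e$ is abandoned, the outcomes after $s$ can be identified with a sequence of independent draws from $\nu_e$.

If $e$ is first abandoned at $t+1$, some block among the last $\lceil K\lambda\rceil$ periods has $Z_u>(1-\xi)\lambda$. Its part up to date $s$ is regular, so its part after $s$ has $Z_u>(1-2\xi)\lambda$. There are $O(\lambda^2)$ such blocks. Apply (5), with $\xi$ small enough. □

**Proof of Proposition 3:** Choose $r$ that nearly attains $c(e,e')$. As $r$ is in the relative interior of $\operatorname{conv}Y$, some exponential tilt $\nu^r$ of $\nu_e$ has mean $r$. It satisfies

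$$\log(d\nu^r/d\nu_e)(y)=I_e(r)+\alpha\cdot(y-r)$$

for some $\alpha$. Fix a small $\xi>0$. Prescribe $\nu^r$ for $b=\lceil(1+\xi)\lambda/|r-u_e|^2\rceil$ periods, and then $\nu_{e'}$ for $W$ periods. Prescribe that everybody revises in period $h+1$ of the second stage. Consider the event, of probability $1-o(1)$, that the two stages are $r$-regular and $u_{e'}$-regular.

During the first $(1-2\xi)\lambda/|r-u_e|^2$ periods, every block among the last $W$ periods satisfies

$$Z_{u_e}\le\sqrt\lambda+\big(\sqrt{(1-2\xi)\lambda}+\lambda^{1/4}\big)^2\le(1-\xi)\lambda.$$

By Lemma 3, $e$ is played in these periods. Thus $e$ is played in all but $O(\xi\lambda)$ periods of the first stage. The price of that stage is at most $bI_e(r)+O(\xi\lambda)+o(\lambda)$.

By Lemma 4, the first stage ends with belief $r+o(1)$. By Lemma 2(i), the belief is at distance less than $\rho_{e'}$ from $u_{e'}$ from period $h$ of the second stage on. So $e'$ is played from period $h+1$ on. The second stage has price $O(h)$, and it ends with $e'$ established. Take $\xi$ small. □

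**Lemma 5.** *Under the hypotheses of Theorem 3, for large $\lambda$ and after any history, some strict equilibrium is established within $O(W)$ periods with probability at least $\exp(-\delta\lambda)$.*

**Proof:**

*Case 1: weakly acyclic games.* Fix a path of fewer than $|E|$ steps from each profile to a strict equilibrium. Choose $\eta$ below every $\rho_e$, and so small that the unique best responses along these paths survive errors of size $\eta$ in the belief. Take $K$ from Lemma 3, with parameters $1/2$ and $\eta$.

Prescribe that each profile on the path is held for $\lceil K\lambda\rceil$ periods, after which only the designated player revises. If the outcomes under each profile are regular, Lemma 3 shows that play follows the path. Once the final equilibrium has been held for $\lceil K\lambda\rceil$ periods, regular outcomes keep it in place for another $W$ periods with no further prescription.

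With $m$ roles, the price is at most $m|E|K\lambda\log\frac1{1-\iota}+O(1)$. This is below $\delta\lambda/2$ for small $\iota$ and large $\lambda$.

*Case 2: ordered coordination games.* We steer in phases. A phase that starts at $s$ with $p_s\in\Theta_i$ prescribes $\nu_{e_i}$. It is *interrupted* at the first $t\in[s+h,s+W]$ with $p_t\notin\Theta_i$, and a new phase then starts. If there is no such $t$, it is *complete*. Each phase has price $O(h)$.

It suffices to show that, if the outcomes in each phase are regular, a complete phase occurs after boundedly many phases and establishes an equilibrium. The total price is then $O(h)=o(\lambda)$.

Choose $\eta>0$ with two properties. First, the thresholds are more than $4\eta$ away from each other and from all the $u_i$. Second, the distances from $u_i$ to the two endpoints of a bounded $\Theta_i$ are either equal or differ by more than $4\eta$.

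A complete phase ends with $p_t\in\Theta_i$ and, by Lemma 3, with $|p_t-u_i|<\eta$. So $u_i\in\Theta_i$, and $e_i$ is an established strict equilibrium.

To bound the number of phases, let $\Psi_i(p)=(p-u_i)^2+k_i$, with constants $k_i$ such that $\Psi_i(\theta_i)=\Psi_{i+1}(\theta_i)$. Since the $u_i$ increase, $\Psi=\min_i\Psi_i$ equals $\Psi_i$ exactly on the closure of $\Theta_i$. By Lemma 2(i), in an interrupted phase

$$\Psi(p_t)\le\Psi_i(p_t)\le\Psi_i(p_s)+o(1)=\Psi(p_s)+o(1).\tag{6}$$

Call an interrupted phase *idle* if $\Psi$ falls by less than $\zeta$. For a small fixed $\zeta>0$, (6) implies two things about an idle phase. It ends within $\eta$ of an endpoint of $\Theta_i$, and its initial and final distances from $u_i$ differ by at most $\eta$.

Consider an idle phase that starts within $\eta$ of an endpoint $\theta$ of $\Theta_i$. If it ended near the other endpoint, $u_i$ would be the midpoint of $\Theta_i$, by the choice of $\eta$. Lemma 2(ii) would then give $p_t\in\Theta_i$, which is false. So the belief crosses $\theta$ and ends within $\eta$ of it. By Lemma 2(ii), it crosses in the direction of $u_i$.

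Say that it crosses downward, so that $u_i<\theta$; the other case is symmetric. If the next phase were idle too, it would cross $\theta$ upward, which requires $u_{i-1}>\theta$. This contradicts $u_{i-1}<u_i$.

Every idle phase ends near a threshold, so no three consecutive phases are idle. Hence any three consecutive interrupted phases lower $\Psi$ by at least $\zeta/2$. As $\Psi$ is bounded on $\operatorname{conv}Y$, the number of phases is bounded. □

**Lemma 6.** *Suppose that after any history $e$ is established within $M$ periods with probability at least $\pi$. Suppose that, once established, it is played throughout the next $L$ periods with probability at least $1/2$. Then almost surely*

$$\limsup_n\frac{n-N_n(e)}{N_n(e)}\le\frac{2(M/\pi+1)}{L}.$$

**Proof:** Divide time into alternating spells. A waiting spell ends when $e$ is established. A holding spell ends after $L$ periods, or with the first period in which $e$ is not played.

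Waiting spells have conditional mean at most $M/\pi$ and bounded conditional second moments. A holding spell contains at most one period without $e$, and in conditional expectation at least $L/2$ periods with $e$. Apply the strong law for martingale differences. □

### 6.3 Selection

**Proof of Theorem 3:** Apply Lemma 5 and Propositions 2 and 3, each with $\delta/4$. The hypotheses of Lemma 6 then hold with

$$M=O(W),\qquad \pi=\exp(-[\bar c(e)+\delta/2]\lambda),\qquad L=\big\lfloor\tfrac12\exp([\kappa(e)-\delta/4]\lambda)\big\rfloor.$$

We may assume $\delta<1$, and the bound follows. For a predictability dominant $e^*$, (2) gives $\bar c(e^*)<\kappa(e^*)$. Choose $\delta$ below the difference. □

**Proof of Corollary 1:** Identify beliefs with probability vectors. Then $I_e=KL(\cdot\|u_e)$ and $|r-u|^2=\frac12\sum_i(r_i-u_i)^2$. Let $u^j(\varepsilon)$ have $1-\varepsilon$ in coordinate $j$ and equal entries elsewhere. Put

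$$w(\varepsilon)=1-\frac{q\varepsilon}{q-1},\qquad f(\varepsilon)=\frac1{w(\varepsilon)}\log\frac{(q-1)(1-\varepsilon)}{\varepsilon},$$

$$\Phi_\beta(r)=\sum_ir_i\log r_i-\frac\beta2\sum_ir_i^2.$$

For $u=u^j(\varepsilon)$, direct calculation gives

$$KL(r\|u)-\beta|r-u|^2=\Phi_\beta(r)-\Phi_\beta(u)-w(\varepsilon)\,(f(\varepsilon)-\beta)\,(r_j-u_j).\tag{7}$$

We use the following known fact: $f$ is strictly decreasing on $(0,1/q)$, and for $\varepsilon$ in this range the vectors $u^j(\varepsilon)$ minimize $\Phi_{f(\varepsilon)}$ on the simplex.

For $q=2$ this holds because the derivative $\log\frac r{1-r}-\beta(2r-1)$ is odd about $1/2$ and strictly convex on $[1/2,1)$.

For $q\ge3$ it follows from Ellis and Wang (1990, Theorem 2.1), given in this form by Costeniuc, Ellis, and Touchette (2005). Their result is as follows. For $\beta>\frac{2(q-1)}{q-2}\log(q-1)$, the minimizers of $\Phi_\beta$ are the vectors with one coordinate $(1+(q-1)w)/q$ and all others $(1-w)/q$. Here $w$ is the largest root of $\exp(\beta w)=(1+(q-1)w)/(1-w)$. It increases strictly and continuously from $(q-2)/(q-1)$ to 1 over this range of $\beta$.

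Taking $u=u_e$ and $\beta=f(\varepsilon_e)$ in (7) shows that $\kappa(e)=f(\varepsilon_e)$. The infimum is attained at the other permutations of $u_e$.

Now let $\varepsilon_{e^*}<\varepsilon_e$. Take $u=u_e$, $r=u_{e^*}$, and $\beta=\kappa(e^*)>f(\varepsilon_e)$. Then $\Phi_\beta(r)\le\Phi_\beta(u)$ and $r_j<u_j$, so (7) is negative. That is, $\psi(e,e^*)<\kappa(e^*)$. □

**Proof of Corollary 2:** Definition 1 is invariant to scaling. Censoring is 1-Lipschitz, so Gaussian concentration bounds the centered log-moment generating function by $\sigma_e^2|\alpha|^2/2$. Hence $\kappa(e)\ge1/(2\sigma_e^2)$.

As $R\to\infty$, $u_e\to\mu_e$, and the log-moment generating functions converge pointwise to the Gaussian ones. They are convex and their limits are positive definite quadratics, so their conjugates converge locally uniformly. Hence $\psi(e,e')\to1/(2\sigma_e^2)$ for each of the finitely many pairs. If $\sigma_{e^*}<\sigma_e$, this gives $\psi(e,e^*)<\kappa(e^*)$ for large $R$. □

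**Proof of Theorem 1:** The game is an ordered coordination game. By Corollary 1 and its proof, $\kappa(i)=\kappa_i$ and $\psi(1,0)<\kappa_0$. Theorem 3 gives (i), with $\Delta=(\kappa_0-\psi(1,0))/2$.

The infima defining $\kappa_1$ and $\kappa_0$ are attained at $r=\varepsilon_1$ and $r=1-\varepsilon_0$, respectively. The condition in (ii) says that $\varepsilon_1-\varepsilon_0$ is less than both $\rho_0=\theta-\varepsilon_0$ and $\rho_1=1-\varepsilon_1-\theta$. Therefore

$$\bar c(0)=\kappa_1,\qquad\bar c(1)=\kappa_0.\tag{8}$$

Applying Theorem 3 to each equilibrium gives the upper and lower bounds in (ii). □

**Proof of Theorem 4:** On stage $j$, which consists of the dates with $\lceil\log t\rceil=j$, the cost is constant at $\gamma j$. We prove two claims.

(a) *If $\gamma\bar c(e)<1$, the probability that $e$ is established during stage $j$ tends to 1.* The stage contains $\exp(j-o(j))$ disjoint stretches of the length needed in Lemma 5 and Proposition 3. Each establishes $e$ with conditional probability at least $\exp(-\gamma j[\bar c(e)+\delta])$. Choose $\delta$ such that $\gamma[\bar c(e)+\delta]<1$.

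(b) *If $\gamma\kappa(e)>1$ and $e$ is established at $s$, the probability that it is ever abandoned tends to 0 as $s\to\infty$.* Lemma 3 concerns a single date, so it applies with cost $\lambda_t$. For large $s$ and all $t\ge s$, the last $\lceil K\lambda_t\rceil$ periods do not reach back beyond the regular stretch that ends at $s$. The proof of Proposition 2 therefore bounds the probability by $\sum_{t\ge s}t^{-\gamma[\kappa(e)-\delta]}$. This tends to 0 for small $\delta$.

Part (i) follows from (a) and (b). For (ii), use (8). If $\gamma<1/\kappa_0$, (a) applies to both equilibria, so each is almost surely established in infinitely many stages. If $\gamma>1/\kappa_1$, (b) applies to both. By Lemma 5 and Proposition 3, each is established at arbitrarily late dates with positive probability. □

### 6.4 Vanishing Noise and the Benchmarks

A binary era with $n_1$ ones and $n_0$ zeros, where $n_0+n_1\ge2$, has error

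$$C=\frac{n_0n_1(n_0+n_1)}{(n_0+n_1-1)^2}.\tag{9}$$

This is zero if the era is pure, more than 1 if it is mixed, and always at most $\max(n_1,2)$.

**Proof of Theorem 2:** Put $k=\lceil\lambda\rceil$, $\bar\theta=\min(\theta,1-\theta)$, and $g_0=\lfloor10/\bar\theta^2\rfloor+1$. Then $k-1<\lambda<k$ and $g_0\le\lambda/4$. We prove three claims for a sufficiently large fixed $L$. In their proofs, $o(1)$ refers to $L\to\infty$. Each claim has a mirror image, with zeros and ones exchanged.

(a) *If $p_s<\theta$ and the next $g\ge g_0$ outcomes are zeros, then $p_{s+g}<\theta$.* Cut these outcomes into blocks with lengths in $[g_0,2g_0]$, and apply Lemma 1 to each.

(b) *If the last $L$ outcomes contain at most $k$ ones and no run of $k$ ones, then $p_t<\bar\theta$.* Suppose not. By (S), the last era $B$ lies inside this window, and $|B|\le k/\bar\theta$. Let $A$ be the preceding era.

If $A$ also lies inside the window, (9) shows that merging $A$ and $B$ adds at most $k-1$ to the error. Indeed, if they contain $k$ ones between them, one of them is mixed.

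Otherwise (S) gives $\bar y_A=o(1)$. By (3) and (4), merging then adds at most $n_1-C(B)+o(1)$, where $n_1$ counts the ones in $B$. This is at most $k-1+o(1)$, since $B$ is mixed if $n_1=k$. In both cases merging adds less than $\lambda$, which contradicts optimality.

(c) *If history ends with $L$ zeros followed by a block $B$ of $b$ ones, where $k\le b\le k+g_0$, then $p_t=1$.* Otherwise the last era is $X\cup B$, with $x=|X|\ge1$.

If $x\ge\sqrt L$, then $\bar y_X=o(1)$, using (S) when $x>L$. By (3) and (4), splitting off $B$ saves $b-o(1)>\lambda$, a contradiction.

If $x<\sqrt L$, transfer $X$ to the preceding era. That era either consists of zeros or ends with $L-x$ zeros. By (S), (3), and (4), its error rises by at most $x(\lambda+16)/(L-x)=o(1)$. The error of the last era falls by more than 1, again a contradiction.

Now fix $L$ and let the noise vanish. Start a *0-spell* at a date when the last $L$ outcomes are zeros. End it when the hypothesis of (b) first fails. Profile 0 is played throughout the spell, so its outcomes are independent draws with success probability $\varepsilon_0$.

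For such draws, the waiting time for a run of $k$ ones has mean $(1+o(1))\varepsilon_0^{-k}$ and second moment $O(\varepsilon_0^{-2k})$. A cluster of $k+1$ ones within $L+k$ periods begins at a given date with probability $O(\varepsilon_0^{k+1})$. So the probability that a cluster begins during this wait is $O(\varepsilon_0)$.

It follows that the spell has mean length $(1+o(1))\varepsilon_0^{-k}$. With probability $1-o(1)$ it ends with $L$ zeros followed by $k$ ones. By (c) and the mirror image of (a), profile 1 is then played as long as ones keep occurring. Hence, with probability $1-o(1)$, a 1-spell starts within $L$ periods. The same statements hold with the roles reversed.

In any event, (a) shows that after any history the next $L$ outcomes are identical with probability at least a constant times $\varepsilon_0^{g_0}$. So the gap between spells has a geometric tail and conditional mean $O(\varepsilon_0^{-g_0})=o(\varepsilon_0^{-k})$.

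By the strong law for martingale differences, the two kinds of spells occur in long-run ratio $1+o(1)$, and the gaps take a vanishing share of time. The long-run odds of revolt are therefore $(1+o(1))(\varepsilon_0/\varepsilon_1)^k$. □

**Proof of Proposition 1:** Let $d_0=KL(\theta\|\varepsilon_0)$ and $d_1=KL(\theta\|1-\varepsilon_1)$. By symmetry, assume $d_0<d_1$. Call profile 1 established when the last $N$ outcomes are $(1-\varepsilon_1)$-regular, with $N$ in place of $\lambda$.

To abandon it, at most $N$ subsequent outcomes must fall short of their expected sum by $N(1-\varepsilon_1-\theta)-N^{3/4}$. By Chernoff's bound, this has probability at most $\exp(-Nd_1+o(N))$ per period.

To establish it, steer for $2N$ periods, prescribing success probability $\theta+\xi<1-\varepsilon_1$ whenever profile 0 is played. By Azuma's inequality, with probability $1-o(1)$ every window of $N$ of these periods has mean above $\theta$. Profile 1 is then played in the last $N$ periods. With probability $1-o(1)$ these periods are regular and the price is at most $N\cdot KL(\theta+\xi\|\varepsilon_0)+o(N)$. Take $\xi$ small and apply Lemma 6. □

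**Proof of Observation 1:** Consider a mixed era with $j$ minority outcomes. It has at most $2j+1$ maximal runs. Splitting it into these runs leaves an error of $1/4$ per singleton.

By (9), the era's error exceeds $j/2$. So splitting is strictly better if there are at most $2j$ singletons. If there are $2j+1$, the era alternates, and its error is $(j+1)(2j+1)/(4j)>(2j+1)/4$.

Thus all optimal eras are pure, and $p_t=y_t$. Play is a two-state Markov chain with switching probabilities $\varepsilon_0$ and $\varepsilon_1$. □
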